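# One estimator for all derivatives in the convolution model: lower bounds and the exact price under the MISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function $f$ is blurred by a known ordinary smooth kernel and observed in Gaussian white noise. For each fixed $d$, the derivative $f^{(d)}$ can be estimated adaptively at the minimax rate under the mean integrated squared error (MISE). We prove that the derivatives of a single estimator cannot achieve this for all $d$ and all Besov balls. Rate optimality over one ball of the sparse zone forces the MISE of high derivatives at $f=0$ to diverge polynomially.

More generally, we prescribe a bound $A_m$ on the MISE of the $m$-th derivative at $f=0$, for every $m$, and determine the best remaining rate. Factorial bounds can change its exponent. When the $A_m$ are finite and their cost dominates the minimax rate, we obtain the constrained risk up to a factor $1+o(1)$, and attain it adaptively.

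## 1 Motivation

The data are a path of the process

$$dY(t)=(f\star g)(t)\,dt+\sigma\,dW(t),\qquad t\in[0,1],\quad \sigma=\epsilon n^{-1/2}.\tag{1}$$

Here $f$ and $g$ are real, 1-periodic and square integrable, $\star$ is circular convolution, and $W$ is a standard Brownian motion. The kernel $g$ and the constant $\epsilon>0$ are known, and $n\ge3$.

Suppose that the Fourier coefficients of $g$ decay like $|\ell|^{-\delta}$. Chesneau (2010) estimates $f^{(d)}$, for any $d\in\mathbb N$, by block thresholding. Over a Besov ball with indices $(s,p,r)$, he obtains the rate $n^{-2s/(2s+2\delta+2d+1)}$ when $p\ge2$. When $p<2$, he obtains it up to a logarithm, provided that

$$s>s_*:=(1/p-1/2)_+(2\delta+2d+1).$$

Navarro et al. (2013) treat several channels. The penalized estimator of Johnstone and Paul (2014) removes the logarithm and is also rate optimal for $s\le s_*$. For fixed $d$, the rates are therefore settled.

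These estimators are retuned for each $d$. The estimated curvature is then not the derivative of the estimated slope, which is awkward when both are used to describe one curve. We ask whether the whole family can be replaced by the derivatives of one estimator, and we find the following.

- One estimator is rate optimal for every $d$ and every ball with $s>s_*$, or with $s=s_*$ and $r>p$.
- On any other ball, rate optimality is incompatible with all derivatives having bounded MISE at $f=0$. So Chesneau's condition is necessary for this problem, apart from a boundary case.
- For $s>s_*$, the optimal rate is compatible with bounds $(m!)^{2\gamma}$ on the MISE of the $m$-th derivatives at $f=0$, uniform in $n$, if and only if $\gamma\ge s/(s-s_*)$. Otherwise a power of $n$ is lost.

These facts follow from matching upper and lower bounds for general sequences $(A_m)$. A further theorem gives the exact asymptotic risk when the $A_m$ are finite and the constraint dominates.

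The earlier results on simultaneous estimation of derivatives that we know are positive, and concern direct observations. Efromovich (1998) estimates a function and its derivatives sharply over Sobolev ellipsoids. Cai (2002) differentiates a block thresholding estimator tuned to the order of the derivative. Donoho et al. (1995) obtain near optimality for a range of losses with probability tending to one. Our lower bounds concern expected loss and are driven by rare events, so they do not contradict statements in probability.

The change of measure that we use goes back to Lepski (1990) and Brown and Low (1996). The closest lower bound is that of Cai and Low (2005), who determine how superefficient a rate-optimal estimator over a Hölder ball can be at one point. Our upper bounds build on the model selection method of Birgé and Massart (2001), in the levelwise form of Johnstone and Paul (2014). To our knowledge, the impossibility result, the constrained rates and the exact constrained risk are new.

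Section 2 fixes the basis and the function classes. Section 3 states the assumption on $g$ and the constraint. Section 4 constructs two estimators, Section 5 gives the results, and Section 6 proves them.

## 2 Wavelets and Besov balls

### 2.1 Wavelets

We write $\|\cdot\|$ for the $L^2([0,1])$ norm or the Euclidean norm, and $\mathcal Fh(\ell)=\int_0^1h(x)e^{-2\pi i\ell x}dx$. We set

$$\|h^{(m)}\|^2=\sum_\ell(2\pi\ell)^{2m}|\mathcal Fh(\ell)|^2\in[0,\infty].$$

The projection onto the frequencies $|\ell|\ge N$ is denoted by $Q_N$.

Let $\{\psi_{j,k}:j\ge-1,\ k\in I_j\}$ be the real periodised Meyer basis (Meyer 1992). Here $I_{-1}=\{0\}$, $\psi_{-1,0}=1$, and $I_j=\{0,\dots,2^j-1\}$ for $j\ge0$. The spectrum of level $j$ lies in

$$\mathcal C_{-1}=\{0\},\qquad \mathcal C_j=\{\ell:2^j/3<|\ell|<2^{j+2}/3\}\quad(j\ge0).$$

Levels that differ by at least two thus have disjoint spectra.

Let $h_j$ be the projection of $h$ on level $j$. Then $\|h_j\|^2\le\sum_{\ell\in\mathcal C_j}|\mathcal Fh(\ell)|^2$, and

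$$\|h^{(m)}\|^2\le2\sum_j(2\pi2^{j+1})^{2m}\|h_j\|^2,\qquad \sum_{j\ge0}4^{jm}\|h_j\|^2\le2\|h^{(m)}\|^2.\tag{2}$$

If $m\ge1$, the term $j=-1$ can be omitted from the first sum.

### 2.2 Besov balls

Let $d\ge0$ be an integer, $1\le p,r\le\infty$ and $M>0$. We always assume that

$$s':=s-(1/p-1/2)_+>0.$$

Write $\beta_j=(\beta_{j,k})_{k\in I_j}$ for the wavelet coefficients of $f$, and $b_j=2^{j(s+d+1/2-1/p)}\|\beta_j\|_{\ell_p}$. The class and the criterion are

$$\mathcal B=\{f:\|(b_j)\|_{\ell_r}\le M\},\qquad \operatorname{Risk}(\hat f)=\sup_{f\in\mathcal B}E_f\|\hat f^{(d)}-f^{(d)}\|^2 .$$

Up to the radius and the mean of $f$, this is the class $\{f:f^{(d)}\in B^s_{p,r}(M)\}$. For $f\in\mathcal B$ and $N\ge1$,

$$\|f_j\|\le C2^{-j(s'+d)},\qquad \|Q_Nf^{(d)}\|^2\le CN^{-2s'}.\tag{3}$$

Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $g,\epsilon,d,s,p,r,M$ and the basis.

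## 3 Preliminary study

### 3.1 Ordinary smooth assumption on $g$

Throughout the paper, there is a $\delta>1$ such that

$$c(1+\ell^2)^{-\delta/2}\le|\mathcal Fg(\ell)|\le C(1+\ell^2)^{-\delta/2},\qquad\ell\in\mathbb Z.\tag{4}$$

Put $\nu=\delta+d$ and $\rho=s'/(s'+\nu)$. By (3) and (4), $\|f^{(d)}\|^2\le CN^{2\nu}\|f\star g\|^2+CN^{-2s'}$ for $f\in\mathcal B$ and $N\ge1$. Since $\|f\star g\|$ is bounded on $\mathcal B$, optimizing in $N$ gives

$$\|f^{(d)}\|^2\le C\|f\star g\|^{2\rho},\qquad f\in\mathcal B.\tag{5}$$

### 3.2 Estimation of one derivative

Following Johnstone et al. (2004), set

$$\hat\beta_{j,k}=\sum_{\ell\in\mathcal C_j}\frac{\overline{\mathcal F\psi_{j,k}(\ell)}}{\mathcal Fg(\ell)}\int_0^1e^{-2\pi i\ell t}dY(t).$$

By Parseval's identity, $\hat\beta_j-\beta_j$ is a centred Gaussian vector with covariance at most $\sigma_j^2\,\mathrm{Id}$, where

$$\sigma_j=\sigma\max_{\ell\in\mathcal C_j}|\mathcal Fg(\ell)|^{-1}\asymp2^{j\delta}n^{-1/2}.$$

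Define

$$\varphi_n=\begin{cases}n^{-2s/(2s+2\nu+1)},&s>s_*\ \text{(dense zone)},\\ (\log n/n)^{\rho}(\log n)^{(1-p/r)_+},&s=s_*,\\ (\log n/n)^\rho,&s<s_*\ \text{(sparse zone)}.\end{cases}$$

In all three cases, $(\log n/n)^\rho\le C\varphi_n$.

We use the following result (Johnstone and Paul 2014, Theorem 3.1). Consider the observations $\theta_{j,k}+n^{-1/2}2^{j\nu}z_{j,k}$, where $z$ is centred Gaussian with covariance between two positive multiples of the identity. If $s'>0$ and $s+\nu>1/p$, the minimax squared $\ell_2$ risk over a Besov body with indices $(s,p,r)$ is of order $\varphi_n$.

For $f$ of mean zero, apply this to $\theta_{j,k}=2^{jd}\beta_{j,k}$ and the sufficient statistics $2^{jd}\hat\beta_{j,k}$. The covariance condition follows from (4) and the wavelet characterization of the Sobolev space $H^\delta$. With (2), we obtain

$$\inf_{\hat f}\operatorname{Risk}(\hat f)\ge c\varphi_n,\qquad n\ge n_0.\tag{6}$$

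### 3.3 A constraint on all derivatives

A *budget* is a sequence $A=(A_m)_{m\ge0}$ in $[1,\infty]$ with $A_m^{1/m}\to\infty$. An estimator *respects* $A$ if

$$E_0\|\hat f^{(m)}\|^2\le A_m\qquad\text{for all }m\ge0.\tag{7}$$

Every Besov ball contains $0$. Hence any bounds on the maximal MISE of the derivatives of $\hat f$ imply inequalities of the form (7). Let $\mathcal R_n(A)$ be the infimum of $\operatorname{Risk}(\hat f)$ under (7).

The budget enters through its associated function, a standard tool for Denjoy–Carleman classes (see Komatsu 1973):

$$w(t)=\max\Big\{1,\ \sup_{m\ge0}\log\frac{(2\pi t)^{2m}}{A_m}\Big\}\quad(t\ge1),\qquad w(0)=w(1).$$

On $[1,\infty)$, it is finite, continuous and nondecreasing. For $n\ge w(1)$, define $N_n\in[1,\sqrt n]$, $w_n$ and $\chi_n$ by

$$N_n^{2s'+2\nu}w(N_n)=n,\qquad w_n=w(N_n),\qquad \chi_n=N_n^{-2s'}=(w_n/n)^\rho.$$

Finally, let $K(f)=\|f\star g\|^2/(2\sigma^2)$ be the Kullback–Leibler divergence between $P_f$ and $P_0$, and put

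$$\Omega_n=\sup\big\{\|Q_Nf^{(d)}\|^2:\ N\ge1,\ f\in\mathcal B,\ K(f)\le w(N)\big\}.\tag{8}$$

This is the largest loss caused by discarding the frequencies $\ell$ for which $w(|\ell|)\ge K(f)$, $\ell\ne0$.

## 4 Estimators

Neither estimator depends on $d,s,p,r$ or $M$.

**A penalized estimator.** For $S\subset I_j$, let $L_j(S)=|S|\log(e^2|I_j|/|S|)$, with $L_j(\emptyset)=0$. The bound $\binom{q}{i}\le(eq/i)^i$ and the monotonicity of $L_j$ in $|S|$ give

$$\sum_{S\ne\emptyset}e^{-L_j(S)}\le1,\qquad L_j(S)\ge\max\{2|S|,\ 2+\log|I_j|\}\quad(S\ne\emptyset).\tag{9}$$

Given a nondecreasing function $v:[1,\infty)\to[0,\infty)$, set

$$\tau_j=v(2^{j+1})+\log\big(2^{j+9}(1+n\sigma_j^2)\big),\qquad \Lambda_j(S)=L_j(S)+\tau_j\mathbf 1_{\{S\ne\emptyset\}}.$$

Thus $\tau_j$ is charged once for using level $j$ at all. Let $\hat S_j$ minimize $\sum_{k\notin S}\hat\beta_{j,k}^2+20\sigma_j^2\Lambda_j(S)$, and define

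$$\tilde f_{n,v}=\sum_j\sum_{k\in\hat S_j}\hat\beta_{j,k}\psi_{j,k}.$$

We shall see that this sum is almost surely finite.

**A filtered estimator.** For a finite set $S$ of wavelet indices with level sections $S_j$, put $L(S)=\sum_jL_j(S_j)$. For $q\in\{0,\dots,n\}$, let $V(q,S)$ be the span of the functions $Q_q(\psi_{j,k}\star g)$, $(j,k)\in S$.

Write $\|P_VY\|^2=\sum_i(\int e_i\,dY)^2$, where $(e_i)$ is an orthonormal basis of $V$. In the spirit of the multiple tests of Baraud, Huet and Laurent (2003), set

$$T=\sup_{q,S}\Big\{\sigma^{-1}\|P_{V(q,S)}Y\|-3\sqrt{L(S)+4\log n}\Big\}.$$

Take the pilot estimator $\tilde f_{n,v}$ with

$$v(t)=2D_n\log(2\pi t),\qquad D_n=\min\Big\{\log n,\ \inf_{t\ge\log n}\sqrt{w(t)/\log(2\pi t)}\Big\}.$$

Let $z_\ell$ be the projection of its $\ell$-th Fourier coefficient on the disc $\{|z|\le n\}$. Define $f_n^\dagger$ by

$$\mathcal Ff_n^\dagger(\ell)=z_\ell\,\mathbf 1\big\{|\ell|\le n,\ T>\sqrt{2w(|\ell|)}\big\}.$$

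## 5 Main results

All statements refer to the model (1) under (4), with $s'>0$. We begin with the upper bound.

**Theorem 1.** *Let $A$ be a budget. For all $m$, all $n$ and all $f$ with $\|f^{(m)}\|<\infty$,*

$$E_f\|\tilde f_{n,w}^{(m)}-f^{(m)}\|^2\le12(4\pi)^{2m}\|f^{(m)}\|^2+A_m/n.$$

*In particular, $\tilde f_{n,w}$ respects $A$. Moreover, for $n\ge w(1)$,*

$$\operatorname{Risk}(\tilde f_{n,w})\le C(\varphi_n+\chi_n)+A_d/n,$$

*where $C$ does not depend on $A$.*

The term $\chi_n$ cannot be avoided, even by an estimator that knows $d$ and $\mathcal B$.

**Theorem 2.** *There are $c>0$ and $n_0$, independent of the budget $A$, such that*

$$\mathcal R_n(A)\ge c(\varphi_n+\chi_n)\qquad\text{for all }n\ge\max\{n_0,w(1)\}.$$

When this term dominates, the two bounds can be made to agree asymptotically.

**Theorem 3.** *Let $A$ be a fixed budget with all $A_m$ finite, and suppose that $\varphi_n=o(\chi_n)$. This last condition always holds if $s<s_*$, or if $s=s_*$ and $r\le p$. Then $f_n^\dagger$ respects $A$, and*

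$$\mathcal R_n(A)\sim\operatorname{Risk}(f_n^\dagger)\sim\Omega_n\asymp\chi_n .$$

The first consequence answers the question of Section 1.

**Corollary 1.** *In (i) and (ii), assume that $s<s_*$, or that $s=s_*$ and $r\le p$.*

*(i) If $\operatorname{Risk}(\hat f_n)=O(\varphi_n)$, then every sufficiently large $m$ satisfies*

$$E_0\|\hat f_n^{(m)}\|^2\ge n^{m/(4s'+4\nu)}\qquad\text{for all large }n.$$

*(ii) Suppose that $\limsup_nE_h\|\hat f_n^{(m)}\|^2<\infty$ for every $m$ and every trigonometric polynomial $h$. Then some fixed $f\in\mathcal B$ satisfies*

$$\limsup_n\varphi_n^{-1}E_f\|\hat f_n^{(d)}-f^{(d)}\|^2=\infty.$$

*(iii) A single estimator has risk $O(\varphi_n)$ for all $d$ and all balls not covered by (i). On the balls of (i), its risk is $O(\varphi_n(\log\log n)^\rho)$.*

Two particular budgets make the price explicit.

**Corollary 2.** *(i) Let $A_m=1$ for $m\le D$ and $A_m=\infty$ for $m>D$. Uniformly in $\max\{1,d\}\le D\le\sqrt n$, for large $n$,*

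$$\mathcal R_n(A)\asymp\varphi_n+(D\log n/n)^\rho.$$

*(ii) Let $A_m=B^{m+1}(m!)^{2\gamma}$, with $B\ge1$ and $\gamma>0$. With constants that also depend on $B$ and $\gamma$,*

$$\mathcal R_n(A)\asymp n^{-2s/(2s+2\nu+1)}+n^{-2s'/(2s'+2\nu+1/\gamma)}.$$

*This is of order $\varphi_n$ if and only if $s>s_*$ and $\gamma\ge s/(s-s_*)$. Otherwise it is larger by a power of $n$.*

**Remark 1.** For $\gamma=1$, the rate is $n^{-2s'/(2s'+2\nu+1)}$, which is the rate of linear methods (Donoho 1995). An estimator that is analytic in mean square on pure noise, uniformly in $n$, therefore loses the whole rate advantage of nonlinear wavelet methods.

**Remark 2.** Take Chesneau's example $g(x)=\sum_ie^{-|x+i|}$, for which $\delta=2$, and let $d=1$, $p=1$, $s=4$. The smallest factorial growth compatible with the minimax rate is then $(m!)^{16}$. In general, letting $s\downarrow s_*$ with $p=1$ shows that an estimator with all the rates of his Theorem 1, even for one value of $d$, respects no factorial budget for all large $n$.

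**Remark 3.** The quantity $\Omega_n$ is the value of a deterministic extremal problem, for which we claim no closed form. For fixed $D$ in Corollary 2(i), we determine the order of the risk but not its constant.

## 6 Proofs

We use the inequality of Cirel'son, Ibragimov and Sudakov (1976) in the following form. If $\xi$ is a centred Gaussian vector in $\mathbb R^q$ with covariance at most $\mathrm{Id}$, then

$$P(\|\xi\|>\sqrt q+x)\le e^{-x^2/2},\qquad x\ge0.\tag{10}$$

A subscript $S$ on a vector means that the coordinates outside $S$ are set to zero.

### Proof of Theorem 1

We need an oracle inequality and a bound on the ideal risk. Both follow the pattern of Birgé and Massart (2001) and Johnstone and Paul (2014). We prove them because the size of the remainder matters here. Write $\tilde f=\tilde f_{n,v}$.

**Proposition 1 (oracle inequality).** *For every $j$ and every $S\subset I_j$,*

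$$E_f\|\tilde f_j-f_j\|^2\le3\|(\beta_j)_{S^c}\|^2+80\sigma_j^2\Lambda_j(S)+64\sigma_j^2e^{-\tau_j}.$$

*Proof.* Drop the index $j$ and rescale so that $\sigma_j=1$. Put $\xi=\hat\beta-\beta$ and

$$Z=\max_U\{\|\xi_U\|^2-5\Lambda(U)\}\ge0.$$

By (10), $P(\|\xi_U\|^2>2|U|+4x)\le e^{-x}$. Take $x=\Lambda(U)+z/4$ and sum over $U\ne\emptyset$ using (9). This gives $P(Z>z)\le e^{-\tau-z/4}$ for $z\ge0$, so $EZ\le4e^{-\tau}$.

Let $\Delta=\|\hat\beta_{\hat S}-\beta\|$ and $b=\|\beta_{S^c}\|$. By the definition of $\hat S$,

$$\|\hat\beta-\hat\beta_{\hat S}\|^2+20\Lambda(\hat S)\le\|\hat\beta-\beta_S\|^2+20\Lambda(S).$$

Expanding the squares,

$$\Delta^2+20\Lambda(\hat S)\le b^2+20\Lambda(S)+2\langle\xi,\hat\beta_{\hat S}-\beta_S\rangle.$$

The last term is at most

$$4\|\xi_{S\cup\hat S}\|^2+\tfrac14(\Delta+b)^2\le20\Lambda(S)+20\Lambda(\hat S)+8Z+\tfrac12(\Delta^2+b^2).$$

Hence $\Delta^2\le3b^2+80\Lambda(S)+16Z$, and we take expectations. ∎

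For $f=0$ and $S=\emptyset$, this proof gives $P_0(\tilde f_j\ne0)\le e^{-\tau_j}$, which is summable. So $\tilde f$ is a finite sum $P_0$-almost surely. The same holds under each of the equivalent laws $P_f$.

**Proposition 2 (ideal risk).** *Let $R_j(f)=\min_S\{\|(\beta_j)_{S^c}\|^2+\sigma_j^2L_j(S)\}$. Then $\sum_j4^{jd}R_j(f)\le C\varphi_n$ for all $f\in\mathcal B$.*

*Proof.* The choices $S=I_j$ and $S=\emptyset$ give

$$4^{jd}R_j(f)\le C\min\{2^{j(2\nu+1)}/n,\ 2^{-2js'}\}.\tag{11}$$

This settles the case $p\ge2$.

Let $p<2$ and $t>0$. Since $\log y\le y/e$, we have $L_j(S)\le t|S|+|I_j|e^{1-t}$. Choose $S=\{k:\beta_{j,k}^2>t\sigma_j^2\}$ and use $\min\{x^2,y^2\}\le|x|^p|y|^{2-p}$. As $2\nu-p(s'+\nu)=p(s_*-s)$, we obtain

$$4^{jd}R_j(f)\le C(t/n)^{1-p/2}b_j^p\,2^{jp(s_*-s)}+Cn^{-1}2^{j(2\nu+1)}e^{-t}.\tag{12}$$

If $s>s_*$, define $J$ by $2^{J(2s+2\nu+1)}=n$. Use (11) for $j\le J$, and (12) with $t=(2\nu+2)(j-J)$ for $j>J$. Each resulting sum is at most $C2^{J(2\nu+1)}/n=C\varphi_n$.

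If $s\le s_*$, define $J$ by $2^{J(2s'+2\nu)}=n/\log n$. Use (12) with $t=2\log n$ for $j\le J$, and (11) for $j>J$. The total is at most

$$C2^{-2Js'}\Big(1+\sum_{j\le J}b_j^p\,2^{-(J-j)p(s_*-s)}\Big)+C/n.$$

The inner sum is bounded if $s<s_*$. If $s=s_*$, Hölder's inequality bounds it by $C(\log n)^{(1-p/r)_+}$. ∎

We now insert Proposition 1 into (2). By the choice of $\tau_j$, the remainders contribute at most

$$\frac1n\sum_{j\ge-1}2^{-j-2}(2\pi2^{j+1})^{2m}e^{-v(2^{j+1})}\le\frac1n\sup_{t\ge1}(2\pi t)^{2m}e^{-v(t)}$$

to the MISE of the $m$-th derivative. For $v=w$, this is at most $A_m/n$. Taking $S=\emptyset$ at every level and using the second part of (2) proves the first assertion.

Next, Proposition 1 bounds the error at level $j$ by

$$80R_j(f)+80\min\{\|f_j\|^2,\sigma_j^2\tau_j\}$$

plus the remainder. We have $\tau_j\le v(2^{j+1})+C(j+2)$. By (3), the part $C(j+2)$ contributes at most $C(\log n/n)^\rho\le C\varphi_n$ to the risk. For the part $v(2^{j+1})$, split the sum according to whether $2^{j+1}\le N$. With Proposition 2 we get, for every $N\ge1$ and with $C$ independent of $v$,

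$$\operatorname{Risk}(\tilde f_{n,v})\le C\Big(\varphi_n+N^{-2s'}+\frac{N^{2\nu}v(N)}n\Big)+\frac1n\sup_{t\ge1}(2\pi t)^{2d}e^{-v(t)}.\tag{13}$$

The choice $v=w$, $N=N_n$ completes the proof. ∎

### Proof of Theorem 2

The following bound holds function by function.

**Proposition 3.** *Let $\hat f$ respect $A$. Let $n\ge7$, $0<\zeta<1$ and $1\le N\le n$. Suppose that $\|f^{(d)}\|<\infty$ and*

$$K(f)\le(1-\zeta)w(N),\qquad \zeta w(N)\ge(8d+6)\log n.$$

*Then*

$$E_f\|\hat f^{(d)}-f^{(d)}\|^2\ge\Big(1-\frac3{\zeta\log n}\Big)\big(\|Q_Nf^{(d)}\|-1/n\big)_+^2.$$

*Proof.* Write $w=w(N)$. Since $2\pi N\le n^2$, we have $w>\max\{1,2d\log(2\pi N)\}$. As every $A_m\ge1$, the supremum defining $w$ is attained at some $m>d$. Therefore

$$E_0\|Q_N\hat f^{(d)}\|^2\le(2\pi N)^{2d-2m}A_m\le n^{4d}e^{-w}.$$

By Markov's inequality, the event $G=\{\|Q_N\hat f^{(d)}\|>1/n\}$ satisfies $P_0(G)\le n^{4d+2}e^{-w}$.

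Under $P_f$, the variable $X=\log(dP_f/dP_0)$ has mean $K(f)$ and variance $2K(f)$. Chebyshev's inequality yields

$$P_f(G)\le P_f\big(X>(1-\zeta/2)w\big)+e^{(1-\zeta/2)w}P_0(G)\le\frac8{\zeta^2w}+\frac1n\le\frac3{\zeta\log n}.$$

Outside $G$, we have $\|\hat f^{(d)}-f^{(d)}\|\ge\|Q_Nf^{(d)}\|-1/n$. ∎

By (6), it suffices to prove that $\mathcal R_n(A)\ge c\chi_n$. If $w_n<(16d+12)\log n$, then $\chi_n\le C\varphi_n$ and (6) applies again.

Otherwise, choose $j$ with $3N_n\le2^j<6N_n$, and set

$$f=\begin{cases}c_0\,2^{-j(s'+d)}\psi_{j,0},&p<2,\\ c_0\,2^{-j(s+d+1/2)}\sum_k\psi_{j,k},&p\ge2.\end{cases}$$

For a small constant $c_0\le M$, we have $f\in\mathcal B$, $Q_{N_n}f=f$, and

$$\|f^{(d)}\|^2\ge c\chi_n,\qquad K(f)\le Cc_0^2\,nN_n^{-2s'-2\nu}\le w_n/2.\tag{14}$$

Apply Proposition 3 with $\zeta=1/2$ and $N=N_n$. Since $\chi_n\ge n^{-\rho}$, the correction $1/n$ is negligible, uniformly in $A$. ∎

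### Proof of Theorem 3

**Orders of magnitude.** The function in (14) shows that $\Omega_n\ge c\chi_n$. By (3) and (5), any pair $(N,f)$ allowed in (8) satisfies

$$\|Q_Nf^{(d)}\|^2\le C\min\{N^{-2s'},(w(N)/n)^\rho\}\le C\chi_n.\tag{15}$$

Thus $\Omega_n\asymp\chi_n$.

All $A_m$ are finite, so $w(t)/\log t\to\infty$ and $D_n\to\infty$. Put $\kappa=1/(4s'+4\nu)$. If $N_n\ge n^\kappa$ and $n$ is large, then $w_n\ge\kappa D_n^2\log n$. If $N_n<n^\kappa$, then $w_n\ge\sqrt n$. Hence

$$D_n\log n=o(w_n).\tag{16}$$

In particular, $(\log n/n)^\rho=o(\chi_n)$. This proves that $\varphi_n=o(\chi_n)$ in the two cases named in the theorem.

**Lower bound.** Fix $\zeta\in(0,1)$. Choose $(N,f)$ in (8) with $\|Q_Nf^{(d)}\|^2\ge(1-\zeta)\Omega_n$. By (15), $N\le CN_n$ and $w(N)\ge cw_n$. By (16), Proposition 3 applies to $\sqrt{1-\zeta}\,f$ for large $n$. It gives

$$\liminf_n\mathcal R_n(A)/\Omega_n\ge(1-\zeta)^2,$$

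and we let $\zeta\to0$.

**The budget is respected.** By (9),

$$\sum_Se^{-2L(S)}\le\prod_j\big(1+e^{-2}/|I_j|\big)\le2.$$

Since $\dim V(q,S)\le L(S)$, inequality (10) and a union bound give

$$P_0(T>t)\le2(n+1)n^{-8}e^{-t^2/2},\qquad t\ge0.$$

Consequently,

$$E_0\|(f_n^\dagger)^{(m)}\|^2\le2(n+1)n^{-6}\sum_{|\ell|\le n}(2\pi\ell)^{2m}e^{-w(|\ell|)}\le A_m.$$

**Reduction to a deterministic bound.** All estimates below are uniform in $f\in\mathcal B$. For large $n$ we have $|\mathcal Ff(\ell)|\le n$, so projecting on the disc does not increase the error. By (13) and (16), the pilot has risk

$$O\big(\varphi_n+(D_n\log n/n)^\rho\big)=o(\chi_n).$$

The frequencies $|\ell|>n$ cost $O(n^{-2s'})=o(\chi_n)$. It remains to bound the energy of $f^{(d)}$ at the frequencies rejected by $T$.

Put $u=f\star g$ and

$$H(q)=\sum_{j:\,2^{j+1}\ge q}R_j(f)/\sigma_j^2.$$

Then $H(0)=H(1)$. Exchanging sums and using Proposition 2,

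$$\sum_{i\ge0}4^{i\nu}H(2^i)\le Cn\varphi_n.\tag{17}$$

For $0\le q\le n$, let $S(q)$ be the union of the sets attaining $R_j(f)$ at the levels with $2^{j+1}\ge q$. Then $L(S(q))\le H(q)$, so $S(q)$ is finite. Write $V_q=V(q,S(q))$. The projection $Q_q$ annihilates the other levels, so (4) gives

$$\operatorname{dist}(Q_qu,V_q)^2\le C\sigma^2H(q).$$

Also, $\|P_{V_q}u\|=\|P_{V_q}Q_qu\|\ge\|Q_qu\|-\operatorname{dist}(Q_qu,V_q)$. Define

$$\mu=\max_{0\le q\le n}\Big\{\sigma^{-1}\|P_{V_q}u\|-3\sqrt{L(S(q))+4\log n}\Big\}.$$

For a maximizing $q$, project $Y$ on the direction of $P_{V_q}u$. This shows that $T\ge\mu+\xi$ with $\xi$ standard normal, or that $T\ge\mu$ if $P_{V_q}u=0$. So $T>\mu-2\sqrt{\log n}$ outside an event of probability at most $n^{-2}$. On that event, the rejected frequencies contribute $O(n^{-2})$ to the risk.

Let $N\ge0$ be the least integer with $\sqrt{2w(N)}>\mu-2\sqrt{\log n}$. Outside that event, $T$ rejects only frequencies $|\ell|\ge N$. The definitions of $\mu$ and $N$ give

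$$\sigma^{-1}\|Q_qu\|\le\sqrt{2w(N)}+C\sqrt{H(q)+\log n},\qquad0\le q\le n.\tag{18}$$

We shall deduce that $\|Q_Nf^{(d)}\|^2\le(1+o(1))\Omega_n$. Fix a large integer $a$, and let $J$ be the integer with $2^{J+1}\le2^{-a}N_n<2^{J+2}$. Note that $J\to\infty$. The constants $C$ below do not depend on $a$.

**Frequencies $N\le|\ell|<2^{J+1}$.** If this range is not empty, then $w(N)\le w_n$. For $1\le i\le J$, apply (4) and (18) with $q=2^i$. The energy of $f^{(d)}$ on $2^i\le|\ell|<2^{i+1}$ is at most

$$C4^{i\nu}\big(w_n+H(2^i)\big)/n.$$

Taking $q=0$ gives the same bound, with $i=0$, on $|\ell|<2$. By (17), these energies sum to at most

$$C4^{-a\nu}\chi_n+C\varphi_n.\tag{19}$$

**Frequencies $|\ell|\ge\max\{N,2^{J+1}\}$.** Take $q=2^{J-a-1}$. By (17), $H(q)=O(w_n\varphi_n/\chi_n)=o(w_n)$ for fixed $a$. By (4),

$$\sum_{J-a<j\le J}\|f_j\star g\|^2\le C\sum_{J-a<j\le J}\ \sum_{\ell\in\mathcal C_j}|\mathcal Fu(\ell)|^2\le C\|Q_qu\|^2.$$

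Some level $i\in(J-a,J]$ therefore satisfies $\|f_i\star g\|\le Ca^{-1/2}\|Q_qu\|$.

Put $h=\sum_{j>i}f_j$. Then $h\in\mathcal B$, and $h$ agrees with $f$ at all frequencies $|\ell|\ge2^{J+1}$. The spectra of the levels below and above $i$ are separated by $2^{i+1}/3\ge q$, so

$$h\star g=Q_{2^{i+1}/3}(u-f_i\star g).$$

With (16) and (18), this yields

$$\sigma^{-1}\|h\star g\|\le(1+Ca^{-1/2})\big(\sqrt{2w(N)}+o(\sqrt{w_n})\big).$$

There are two cases.

- If $w(N)\ge w_n/a$, then $K(h/\lambda)\le w(N)$ for some $\lambda\ge1$ with $\lambda=1+Ca^{-1/2}+o(1)$. The pair $(\max\{N,1\},h/\lambda)$ is allowed in (8). The energy in the present range is thus at most $\lambda^2\Omega_n$.
- If $w(N)<w_n/a$, then (5) gives $\|h^{(d)}\|^2\le Ca^{-\rho}\chi_n$ for large $n$.

Together with (19), we obtain

$$\limsup_n\frac{\operatorname{Risk}(f_n^\dagger)}{\Omega_n}\le(1+Ca^{-1/2})^2+Ca^{-\rho}+C4^{-a\nu}.$$

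Letting $a\to\infty$ ends the proof. ∎

### Proof of Corollary 1

In (i) and (ii), $p<2$ and $\varphi_n=(\log n/n)^\rho$. Recall that $\kappa=1/(4s'+4\nu)$.

(i) Fix $m\ge1$, and suppose that $E_0\|\hat f_n^{(m)}\|^2\le n^{\kappa m}$ for infinitely many $n$. For these $n$, use the budget with $A_m=n^{\kappa m}$ and all other entries infinite.

Since $w(n^\kappa)=O(\log n)$, we have $N_n\ge n^\kappa$ for large $n$, and hence $w_n\ge\kappa m\log n$. Theorem 2 gives $\operatorname{Risk}(\hat f_n)\ge c(\kappa m)^\rho\varphi_n$ along this subsequence. As $c$ does not depend on $m$, this is impossible for large $m$.

(ii) We construct

$$f=\sum_{i\ge1}u_i,\qquad u_i=M2^{-i}2^{-j_i(s'+d)}\psi_{j_i,0},\qquad j_{i+1}\ge j_i+2.$$

Any such $f$ belongs to $\mathcal B$. Suppose that $h=\sum_{i'<i}u_{i'}$ has been chosen. Whatever the later choices,

$$K(f-h)\le C_0\,n2^{-j_i(2s'+2\nu)},$$

with $C_0$ independent of $i$.

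Fix $m\ge(16d+12)/\kappa$. For large $n$, the shifted estimator $\hat f_n(Y+\int_0^\cdot h\star g)-h$ respects the budget with $A_m=n$ and all other entries infinite. Its MISE at $f-h$ equals that of $\hat f_n$ at $f$.

Let $j_i$ be the least integer with $C_0n2^{-j_i(2s'+2\nu)}\le\frac12\kappa m\log n$, and put $N=2^{j_i}/3$. For large $n$, we have $j_i\ge j_{i-1}+2$, $n^\kappa\le N\le n$ and $w(N)\ge\kappa m\log n$. The $u_i$ have disjoint spectra, so $\|Q_N(f-h)^{(d)}\|\ge\|u_i^{(d)}\|$. Proposition 3 with $\zeta=1/2$ gives

$$E_f\|\hat f_n^{(d)}-f^{(d)}\|^2\ge c4^{-i}m^\rho\varphi_n.$$

Choose $m$ so that $c4^{-i}m^\rho\ge i$, then choose $n=n_i>n_{i-1}$ large enough, and continue by induction.

(iii) Take $A_m=\exp(e^m)$. With $x=\log(2\pi t)$, we have $w(t)\le2x\log(2x)$. Hence $\chi_n\le C(\log n\log\log n/n)^\rho$. This is $O(\varphi_n)$ if $s>s_*$, or if $s=s_*$ and $r>p$. Theorem 1 gives both claims. ∎

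### Proof of Corollary 2

In both cases, Theorems 1 and 2 give $\mathcal R_n(A)\asymp\varphi_n+\chi_n$.

(i) Here $w(t)=2D\log(2\pi t)$. Since $\sqrt n\le n/D\le n$, we have $\log N_n\asymp\log n$, and so $\chi_n\asymp(D\log n/n)^\rho$.

(ii) The inequalities $\frac12e^{x/2}\le\sup_mx^m/m!\le e^x$ give $w(t)\asymp t^{1/\gamma}$. Therefore $\chi_n\asymp n^{-2s'/(2s'+2\nu+1/\gamma)}$.

If $s\le s_*$, this exceeds both $\varphi_n$ and $n^{-2s/(2s+2\nu+1)}$ by a power of $n$. If $s>s_*$, it is $O(\varphi_n)$ exactly when $s'(2\nu+1)\ge s(2\nu+1/\gamma)$. This inequality is equivalent to $s-s_*\ge s/\gamma$. ∎
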